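# Cross-validated ranking from all the actors of an accident: minimax rates and graphs of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouni, Denis, Chauvel and Chambaz choose among $\mathcal K$ ranking algorithms by cross-validation on $n$ independent accidents. Their oracle inequality validates on one actor per accident, because the actors are dependent. We ask how much can be gained from all $J$ actors when their binary outcomes are arbitrarily dependent and any $t$ of their covariates are independent.

Set $m=\lfloor\log_2\mathcal K\rfloor$. Assume their margin condition, with exponent $\alpha<1$ and a large enough constant, and $n\ge m^{2/(1-\alpha)}$. We show that the best possible remainder is $(D/(nJ))^{(1+\alpha)/2}$ where, up to constants, $D$ lies between the largest number of edges of a $J\times m$ bipartite graph of girth greater than $2t$ and the Moore bound on that number. This determines the rate for all $J$ and $\mathcal K$ when $t\le2$. When $J=m$ and $t\in\{1,2,3,5\}$, the rate is $(m^{1/t}/n)^{(1+\alpha)/2}$. For the other fixed values of $t$, this holds if Erdős's girth conjecture does. Unconditionally, no fixed $t$ yields the rate of independent covariates at $J=m$.

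**Keywords:** clustered data, girth, limited independence, minimax lower bound, oracle inequality.

## 1 Introduction

### 1.1 Background

Ouni et al. [17] rank classes of vehicles by safety from a file of road accidents. An accident involves several actors, each with a covariate and an injury indicator, and the dependence between the occupants of a vehicle is left unspecified. A score is selected among $\mathcal K$ candidates by minimizing a cross-validated $U$-statistic. Under a margin condition, their Proposition 3 gives an oracle inequality with a remainder of order $\log\mathcal K/(np)^{1/(2-\alpha)}$, where $p$ is the validation proportion.

That $U$-statistic keeps only the first actor of each accident. For estimating a single mean, nothing more can be guaranteed, since the outcomes within an accident may coincide. Selection is different, because its cost comes from having to control many means at once. We study how much of the factor $\log\mathcal K$ the other actors can remove. We continue to assume nothing about the dependence of the outcomes, and constrain only the covariates.

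### 1.2 Learning from clustered data

The oracle inequality of [17] builds on [8, 20], which concern independent data. Bounds based on dependency graphs [19, 22] allow any dependence within clusters. For $n$ clusters of size $J$ their effective sample size is $n$, so they gain nothing from $J$.

A gain is known in regression from repeated measurements [6, 21], where the rate is $1/n$ plus, up to logarithms, the rate for $nJ$ independent observations. There, the covariates are mutually independent and independent of a cluster-level random function. Labels chosen after inspecting an independent sample are studied in [5].

We know of no minimax result between these two extremes. Limited independence has been studied for other purposes, including the spectra of random graphs [1] and the largest bucket of a hash table [13].

### 1.3 Results

Let $\mathrm{ex}_t(J,m)$ be the largest number of edges of a bipartite graph with parts of sizes $J$ and $m$ and no cycle of length at most $2t$. Set

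$$
M_t(J,m)=J+m+\begin{cases}(Jm)^{(t+1)/(2t)}&\text{if $t$ is odd},\\ (J\wedge m)^{1/t}\sqrt{Jm}&\text{if $t$ is even.}\end{cases}
$$

Up to a constant, this is the bipartite Moore bound on $\mathrm{ex}_t(J,m)$ [10, 16].

Suppose that the covariates in an accident are $t$-wise independent. Under the conditions of Corollary 5, which are those of the abstract, cross-validation on all actors attains the remainder $(M_t/(nJ))^{(1+\alpha)/2}$, and no procedure does better than $(\mathrm{ex}_t/(nJ))^{(1+\alpha)/2}$.

One consequence is a plateau. With pairwise independent covariates, additional actors help until $J\approx\sqrt m$, bring no gain in rate from there until $J\approx m$, and help again until $J\approx m^2$.

### 1.4 Methodology

The lower bound turns a graph into a law for an accident. Hidden signs sit on the vertices, and each actor displays their products along a few edges. On a forest these products are independent, a fact familiar from integrality gaps for Max-Cut [7]. Large girth thus makes any $t$ covariates exactly independent, while the outcomes carry little information.

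The upper bound rests on an analogue of the Moore bound for arbitrary $t$-wise independent random vectors. We prove it by the trace method, with a truncation and a separate argument for odd $t$.

The exponent $(1+\alpha)/2$ is needed for the bounds to match, but it is not our subject. It comes from using Hölder's inequality in the variance bound of [8, Proposition 7].

### 1.5 Organization of the article

Sections 2 and 3 set out the model and the problem. Section 4 states the inequality for random vectors. Section 5 gives the oracle inequality and the lower bound, and Section 6 derives the rates. Section 7 is a discussion. The longer proofs are in the appendix.

## 2 Data and their distribution

### 2.1 Modelling

An accident is a vector $\mathbb O=(O_1,\dots,O_J)$. Actor $j$ is described by $O_j=(Y_j,Z_j)$, where $Y_j$ lies in a standard Borel space $\mathcal Y$ and $Z_j\in\{0,1\}$. This corresponds to the one-vehicle case of [17], with $J$ occupants and no missing covariate. We summarize the accident by $\nu=J^{-1}\sum_j\delta_{O_j}$, and write $\nu f=\int f\,d\nu$.

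### 2.2 Assumptions

**A1.** The accidents $\mathbb O^1,\dots,\mathbb O^n$ are independent with law $\mathbb P$, under which all the $O_j$ have the same law $P$.

Let $\mu$ be the law of $Y$ under $P$, and $Q_0(y)=P(Z=1\mid Y=y)$.

**A2($t$).** Any $t\wedge J$ of the covariates $Y_1,\dots,Y_J$ are independent.

**A3.** For some $\alpha\in[0,1)$ and $c_2\ge1$, and all $y\in\mathcal Y$, we have $E_P|Q_0(y)-Q_0(Y)|^{-\alpha}\le c_2$.

Assumption A2(1) is void, and A2($J$) is mutual independence. Assumption A3 is condition (16) of [17], and is void when $\alpha=0$. The outcome of an actor may depend on the outcomes and covariates of all the others.

We take $\mathcal K\ge2$ and $m=\lfloor\log_2\mathcal K\rfloor$. Unless stated otherwise, constants depend only on $t$, $\alpha$ and $c_2$.

## 3 Statistical challenge: the smallest remainder

The ranking loss of a score $s:\mathcal Y\to[0,1]$, with ties counted one half, is

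$$
\ell(s)(o,o')=\tfrac12\big\{|z-z'|-(z-z')\operatorname{sgn}(s(y)-s(y'))\big\}.
$$

It is the symmetrization of the loss in [17] and has the same risk. Let $Y,Y'$ be independent with law $\mu$, and $D_0=Q_0(Y)-Q_0(Y')$. The excess risk of $s$ is

$$
\mathcal E(s)=P^{\otimes2}\big(\ell(s)-\ell(Q_0)\big)=\tfrac12E\big[|D_0|-D_0\operatorname{sgn}(s(Y)-s(Y'))\big].\tag{1}
$$

We want to evaluate

$$
\mathfrak R_t(n,J,\mathcal K)=\sup_{\mathcal Y,\,s_1,\dots,s_{\mathcal K}}\ \inf_{\widehat s}\ \sup_{\mathbb P}\Big\{E\,\mathcal E(\widehat s)-2\min_k\mathcal E(s_k)\Big\}.
$$

The law $\mathbb P$ ranges over those satisfying A1, A2($t$) and A3. The estimator $\widehat s$ is arbitrary and need not belong to the library. Any constant greater than one could replace the factor 2.

## 4 Shifting from one actor to all of them

The outcomes can be removed from the problem by maximizing over them. What remains is a question about the covariates alone.

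**Proposition 1.** *Let $Y_1,\dots,Y_J$ have law $\mu$ and satisfy A2($t$). Let $F:\mathcal Y\to\mathbb R^m$ satisfy $\mu(FF^\top)\preceq I$. Then*

$$
E\max_{c\in[-1,1]^J}\Big|\sum_{j=1}^Jc_jF(Y_j)\Big|^2\le C_t\,J\,M_t(J,m).
$$

*Under mutual independence, the right-hand side can be replaced by $32J(J+m)$.*

For a function $h$ on $\mathcal Y\times\{0,1\}$, set $\|h\|^2=\mu\big(h(\cdot,0)^2+h(\cdot,1)^2\big)$.

**Lemma 2.** *Assume A1 and A2($t$). Let $\bar\nu=N^{-1}\sum_{i\le N}\nu_i$ be the average over $N$ accidents. If $|h_k|\le1$ and $\|h_k\|\le R$ for all $k\le\mathcal K$, then*

$$
E\max_{k\le\mathcal K}\big((\bar\nu-P)h_k\big)^2\le C\Big(R^2\,\frac{M_t(J,m)}{NJ}+\frac{m^2}{N^2}\Big).
$$

The proofs are in Sections A.2 and A.3.

## 5 Building a selector and a least favourable accident

### 5.1 Oracle inequality

Let $\widehat\Psi_1,\dots,\widehat\Psi_{\mathcal K}$ be algorithms that return scores. A random split $B_n$, independent of the data, designates a validation set $\mathcal V$ of $np\ge2$ accidents. Let $s_{k,B_n}$ be the output of $\widehat\Psi_k$ on the other accidents. For a library of fixed scores we allow $p=1$.

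Let $\widehat k_n$ minimize

$$
E_{B_n}\Big[\frac1{np(np-1)}\sum_{i\ne i'\in\mathcal V}(\nu_i\otimes\nu_{i'})\,\ell(s_{k,B_n})\Big].
$$

This is the criterion of [17], averaged over all pairs of actors from distinct accidents. It requires no knowledge of $t$ or $\alpha$. Set $\widetilde{\mathcal E}_n(k)=E_{B_n}\mathcal E(s_{k,B_n})$.

**Proposition 3.** *Assume A1, A2($t$) and A3. For every $\delta\in(0,1]$,*

$$
E\,\widetilde{\mathcal E}_n(\widehat k_n)\le(1+\delta)\,E\min_k\widetilde{\mathcal E}_n(k)+C\bigg\{\delta^{-\alpha}\Big(\frac{M_t(J,m)}{npJ}\Big)^{(1+\alpha)/2}+\frac m{np}\bigg\}.
$$

*Under mutual independence, $J+m$ can replace $M_t(J,m)$, with $C$ depending only on $\alpha$ and $c_2$.*

The proof is in Section A.4.

### 5.2 Lower bound

**Proposition 4.** *Let $t,J\ge1$, $\alpha\in[0,1)$ and $n\ge m^2$. There are $2^m$ laws $\mathbb P_\theta$, with exchangeable actors, that satisfy A1, A2($t$) and A3 with $c_2=24/(1-\alpha)$, and such that every estimator $\widehat s$ obeys*

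$$
\max_\theta E_\theta\,\mathcal E_\theta(\widehat s)\ge c\,\Big(\frac{\mathrm{ex}_t(J,m)}{nJ}\Big)^{(1+\alpha)/2}.
$$

*The constant $c>0$ is absolute. The joint law of the covariates does not depend on $\theta$.*

If the library contains the $2^m$ regression functions, the oracle has zero excess risk. The bound therefore applies to the remainder of any oracle inequality, whatever its leading constant. It applies in particular to convex combinations such as the super learner. The proof is in Section A.5.

## 6 Application: explicit rates

**Corollary 5.** *Let $\alpha\in[0,1)$, $c_2\ge24/(1-\alpha)$ and $n\ge2\vee m^{2/(1-\alpha)}$. Define $\Lambda_t$ by $\mathfrak R_t(n,J,\mathcal K)=(\Lambda_t/n)^{(1+\alpha)/2}$. Then*

$$
c\,\mathrm{ex}_t(J,m)/J\le\Lambda_t\le C\,M_t(J,m)/J,\tag{2}
$$

*with $c>0$ absolute. Moreover:*

*(a) Up to constants depending only on $\alpha$ and $c_2$, $\Lambda_t$ is given by the following table.*

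| Covariates | $J\le\sqrt m$ | $\sqrt m\le J\le m$ | $m\le J\le m^2$ | $J\ge m^2$ |
|---|---|---|---|---|
| unrestricted ($t=1$) | $m$ | $m$ | $m$ | $m$ |
| pairwise independent ($t=2$) | $m/J$ | $\sqrt m$ | $m/\sqrt J$ | $1$ |
| independent ($t=J$) | $m/J$ | $m/J$ | $1$ | $1$ |

*(b) If $t\ge2$ and $J\vee m\ge(J\wedge m)^{1+1/\lfloor t/2\rfloor}$, then $\Lambda_t\asymp1+m/J$.*

*(c) If $J=m$, then $\Lambda_t\asymp m^{1/t}$ for $t\in\{1,2,3,5\}$, and for every other $t$ for which the girth conjecture holds.*

*(d) If $J=m$, then $\Lambda_t\ge c\,m^{1/(2t)}$ for every $t$, with $c>0$ absolute.*

*Proof.* The lower bound in (2) is Proposition 4. For the upper bound, use Proposition 3 with $p=\delta=1$. The term $m/n$ is absorbed because $m/n\le n^{-(1+\alpha)/2}$ and $M_t\ge J$.

A spanning tree shows that $\mathrm{ex}_t\ge J+m-1$. This gives the last row of the table. It also gives (b), whose condition implies $M_t\le2(J+m)$. The first row follows from $\mathrm{ex}_1=Jm$.

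For the second row, suppose $J\le m$ and $m\ge4$. Choose a prime $q\in[\sqrt m/2,\sqrt m]$. The incidence graph of the $q^2$ points of $\mathbb F_q^2$ with $J\wedge q^2$ of its lines has no 4-cycle and has at least $J\sqrt m/8$ edges. Since $\mathrm{ex}_2$ and $M_2$ are symmetric in $(J,m)$, it follows that $\mathrm{ex}_2\asymp M_2$.

The girth conjecture [9] asserts that there are graphs on $m$ vertices with girth greater than $2t$ and at least $c_tm^{1+1/t}$ edges. A bipartite subgraph keeps half of them. For $t=3,5$ and every prime $q$, there is a $(q+1)$-regular bipartite graph of girth $2t+2$ with $1+q+\dots+q^t$ vertices on each side [4]. With Bertrand's postulate, this proves (c).

For (d), set $d=m^{1/(2t)}$. A tree suffices if $d<2$. Otherwise, keep each of the $m^2$ possible edges with probability $d/m$. The expected number of cycles of length at most $2t$ is at most $\sum_{l=2}^td^{2l}/4\le m/3$. Deleting an edge from each leaves at least $dm/2$ edges on average. ∎

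## 7 Discussion

The first row of the table shows that, with unrestricted covariates, validating on one actor loses nothing in the worst case. Under A2(2), using all actors replaces $\log\mathcal K$ by a quantity that can be as small as a constant. By (d), reaching the rate of independent covariates at $J=m$ requires $t$ to be at least of order $\log\log\mathcal K$.

Actors usually share a context. Suppose it takes $L$ values, with probabilities $\pi_l$, and that given the context the covariates are identically distributed and $t$-wise independent. Applying Proposition 1 to $\sqrt{\pi_l}F$ within each context shows that our upper bounds hold with $LM_t$ in place of $M_t$. In road accidents $J$ is small, so the gain there is at most a constant factor. The different regimes concern larger clusters.

We have not closed the gap in (2) for every $(t,J,m)$. At $J=m$, the first open case is $t=4$. Lowering the order of our upper bound at $J=m$, for any $t$, would disprove the girth conjecture. A matching lower bound might still come from a construction that does not use graphs. We also leave open the range $n<m^{2/(1-\alpha)}$, and the smaller model in which $E(Z_j\mid Y_1,\dots,Y_J)=Q_0(Y_j)$.

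## A Appendix

### A.1 Tools

**Matrix Rosenthal inequalities** [11, 15]. Let $H_j$ be independent random symmetric matrices. If they are centred and $r\ge2$, then

$$
E\operatorname{tr}\Big|\sum H_j\Big|^r\le C_r\Big\{\operatorname{tr}\Big(\sum EH_j^2\Big)^{r/2}+\sum E\operatorname{tr}|H_j|^r\Big\}.\tag{3}
$$

If they are positive semidefinite and $r\ge2$ is even, then

$$
E\operatorname{tr}\Big(\sum H_j\Big)^r\le C_r\Big\{\operatorname{tr}\Big(\sum EH_j\Big)^r+\sum E\operatorname{tr}H_j^r\Big\}.\tag{4}
$$

Here $\operatorname{tr}(\cdot)^r$ is the trace of the $r$th power. The constants do not depend on the dimension, so (4) extends to trace-class operators.

**Gaussian comparison.** Let $\xi_1,\dots,\xi_N$ be i.i.d. centred vectors in $[-2,2]^{\mathcal K}$. Let $\Gamma$ be centred Gaussian with the same covariance. Then

$$
\Big(E\Big|\frac1N\sum\xi_i\Big|_\infty^2\Big)^{1/2}\le C\Big(\frac{E|\Gamma|_\infty}{\sqrt N}+\frac{\log(2\mathcal K)}N\Big).\tag{5}
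$$

To see this, index the process by $0$ and the signed coordinate vectors. Bernstein's inequality and chaining with two distances [18, Section 2.2] bound the first moment by $C(\gamma_2/\sqrt N+\gamma_1/N)$. Here $\gamma_2$ refers to the distance induced by $\Gamma$, and is at most $CE|\Gamma|_\infty$ by the majorizing measure theorem [18, Section 2.4]. The functional $\gamma_1$ refers to the discrete distance, and is at most $C\log(2\mathcal K)$. By the Hoffmann-Jørgensen inequality [14, Chapter 6], passing to the second moment costs a constant factor and a term $C/N$.

**Degenerate $U$-statistics** [2, Proposition 2.3]. A degenerate $U$-statistic $U$ of order two, built on $N$ i.i.d. variables with a kernel bounded by 4, satisfies $\Pr(N|U|>x)\le Ce^{-x/C}$. For $\mathcal K$ such statistics, therefore,

$$
E\max_k|U_k|\le Cm/N.\tag{6}
$$

### A.2 Proof of Proposition 1

For $t=1$, the left-hand side is at most $J^2\mu|F|^2\le J^2m$.

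Under mutual independence, write the maximum as $\sup_{|w|\le1}(\sum_j|\langle w,F(Y_j)\rangle|)^2$. Each summand has mean at most 1. With independent signs $\varepsilon_j$, symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12] bound the expectation by

$$
2J^2+32\,E\Big|\sum\varepsilon_jF(Y_j)\Big|^2\le2J^2+32Jm.
$$

From now on $t\ge2$ and $\tau=\sqrt{Jm}$. Write $E^\circ$ for the expectation under $\mu^{\otimes J}$. It agrees with $E$ on any sum of functions of at most $t$ covariates.

**Step 1: normalization.** The set $\mathcal A=\{|F|^2>Jm\}$ has measure at most $1/J$. By pairwise independence and Cauchy–Schwarz,

$$
E\Big(\sum_j(|F|\mathbf 1_{\mathcal A})(Y_j)\Big)^2\le Jm+J^2m\,\mu(\mathcal A)\le2Jm.
$$

We may therefore replace $F$ by $F\mathbf 1_{\mathcal A^c}$.

Set $\phi=1\vee(|F|/\sqrt m)$ and $f=F/\phi$. Then

$$
\phi^2\le J,\qquad\mu\phi^2\le2,\qquad|f|^2\le m,\qquad\mu(ff^\top)\preceq I.
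$$

Let $\Phi=(\phi(Y_j))_j$ and $T=|\Phi|^2$. Pairwise independence gives $ET\le2J$ and $ET^2\le6J^2$.

Let $g(y,y')=\langle f(y),f(y')\rangle$ and $G=(g(Y_j,Y_l))_{j,l}$. We must bound $E\max_uu^\top Gu$, where the maximum is over the vectors with $|u_j|\le\Phi_j$ for all $j$.

**Step 2: the case $J\ge m$.** Let $H_j=f(Y_j)f(Y_j)^\top-\mu(ff^\top)$ and $H=\sum_jH_j$. Then $H\succeq-JI$. If $\lambda$ is the positive part of the largest eigenvalue of $H$, then

$$
u^\top Gu\le T(J+\lambda).
$$

We have $\|H_j\|_{\rm op}\le m$ and $EH_j^2\preceq mI$, hence $E\operatorname{tr}|H_j|^r\le m^r$ for $r\ge2$. Since $m\le\tau$, inequality (3) gives

$$
E^\circ\operatorname{tr}|H|^r\le C_r(m\tau^r+Jm^r)\le2C_r\,m\tau^r.
$$

If $t$ is even, then $E\lambda^t\le E\operatorname{tr}H^t=E^\circ\operatorname{tr}H^t\le Cm\tau^t$.

If $t$ is odd, the polynomial $x^{t-1}(x+J)$ is nonnegative on the spectrum of $H$. Thus

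$$
E\lambda^t\le E^\circ\operatorname{tr}\big(H^{t-1}(H+JI)\big)\le C(m\tau^t+Jm\tau^{t-1})\le C\tau^{t+1}.
$$

In both cases $(E\lambda^2)^{1/2}\le CM_t$, and Cauchy–Schwarz concludes.

**Step 3: truncation when $J<m$.** Now $J\le\tau\le m$. The kernel $g$ satisfies $|g|\le m$ and $\mu\big(g(y,\cdot)^2\big)\le m$, and has operator norm at most 1 on $L^2(\mu)$. Set

$$
a=g\,\mathbf 1\{|g|\le\tau\},\qquad b=|g|\,\mathbf 1\{|g|>\tau\}.
$$

For all $y$, we have $\mu\,b(y,\cdot)\le m/\tau=\tau/J$. The Schur test gives $\|b\|_{\rm op}\le\tau/J$, hence $\|a\|_{\rm op}\le2\tau/J$.

Let $A$ and $B$ be the $J\times J$ matrices with zero diagonals and off-diagonal entries $a(Y_j,Y_l)$ and $b(Y_j,Y_l)$. We claim that, for even $r\ge2$,

$$
E^\circ\operatorname{tr}A^{2r}\le C_rJ\tau^{2r}.\tag{7}
$$

For $S\subset\{1,\dots,J\}$, let $A_S$ keep only the entries of $A$ in $S\times S^c$. The matrix $A$ is four times the average of the $A_S$ over all $S$. By convexity of Schatten norms, it suffices to bound $E^\circ\operatorname{tr}(A_S^\top A_S)^r$ for fixed $S$.

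Given $(Y_l)_{l\notin S}$, the rows $\rho_j=(a(Y_j,Y_l))_{l\notin S}$, for $j\in S$, are independent. The conditional mean of $\rho_j\rho_j^\top$ is the Gram matrix of the functions $a_l=a(\cdot,Y_l)$ in $L^2(\mu)$. It has the same nonzero spectrum as $\sum_{l\notin S}a_l\otimes a_l$. By (4),

$$
E^\circ\operatorname{tr}(A_S^\top A_S)^r\le C_r\Big\{J^rE^\circ\operatorname{tr}\Big(\sum_{l\notin S}a_l\otimes a_l\Big)^r+\sum_{j\in S}E^\circ|\rho_j|^{2r}\Big\}.
$$

The mean of $a_l\otimes a_l$ is the square of the operator $a$, whose trace is at most $m$. Also $\mu(a_l^2)\le m$. Another use of (4) bounds the first term in braces by

$$
C_rJ^r\big\{J^r(2\tau/J)^{2r-2}m+Jm^r\big\}\le C_r'J\tau^{2r}.
$$

Given $Y_j$, the variable $|\rho_j|^2$ is a sum of independent terms in $[0,\tau^2]$ with total mean at most $\tau^2$. The scalar case of (4) gives $E^\circ|\rho_j|^{2r}\le C_r\tau^{2r}$. This proves (7).

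**Step 4: $J<m$ and $t$ even.** We have

$$
u^\top Gu\le T(\|A\|_{\rm op}+m)+\Phi^\top B\Phi.
$$

By pairwise independence, $E\,\Phi^\top B\Phi\le2J^2\|b\|_{\rm op}\le2Jm$. Each term of $\operatorname{tr}A^t$ involves at most $t$ covariates, so (7) yields

$$
E\|A\|_{\rm op}^t\le E^\circ\operatorname{tr}A^t\le\big(J\,E^\circ\operatorname{tr}A^{2t}\big)^{1/2}\le CJ\tau^t.
$$

Thus $(E\|A\|_{\rm op}^2)^{1/2}\le CM_t$, and Cauchy–Schwarz concludes.

**Step 5: $J<m$ and $t=2s+1\ge3$.** The matrix $A^sGA^s$ is positive semidefinite. Set $\Xi=(\operatorname{tr}A^sGA^s)^{1/t}$. Each term of this trace involves at most $t$ covariates. Since $E^\circ\operatorname{tr}G^2\le Jm^2+J^2m\le2Jm^2$, inequality (7) gives

$$
E\,\Xi^t\le\big(E^\circ\operatorname{tr}A^{4s}\big)^{1/2}\big(E^\circ\operatorname{tr}G^2\big)^{1/2}\le CJm\,\tau^{2s}=C\tau^{t+1}.\tag{8}
$$

Take any $x>\Xi$. Write $u=u_++u_-$, where $u_+$ is the projection of $u$ on the eigenspaces of $A$ whose eigenvalues exceed $x$ in modulus. Then $u_+=A^sv$ with $|v|\le x^{-s}|u|$. Hence

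$$
u_+^\top Gu_+\le\Xi^tx^{-2s}T\le xT.
$$

Moreover, $|Au_-|\le x\sqrt T$ and $|(G-A)u|\le m\sqrt T+|B\Phi|$. Therefore

$$
\begin{aligned}
u^\top Gu&=u^\top Gu_++u^\top Au_-+u^\top(G-A)u_-\\
&\le(u^\top Gu)^{1/2}(xT)^{1/2}+xT+mT+\sqrt T\,|B\Phi|.
\end{aligned}
$$

Bound the first term by $\frac12(u^\top Gu+xT)$ and let $x$ decrease to $\Xi$. This gives

$$
u^\top Gu\le3\,\Xi T+2mT+2\sqrt T\,|B\Phi|.
$$

By three-wise independence,

$$
E|B\Phi|^2\le J^2m\,\mu\phi^2+J^3\|b\|_{\rm op}^2\,\mu\phi^2\le4J\tau^2.
$$

Together with (8), the bound $ET^2\le6J^2$ and Cauchy–Schwarz, this gives $E\max_uu^\top Gu\le CJM_t$. ∎

### A.3 Proof of Lemma 2

On the span of the $h_k$, diagonalize the quadratic form $h\mapsto\operatorname{Var}(\nu h)$ in a basis $(f_q)$ that is orthonormal for $\|\cdot\|$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues.

For $z\in\{0,1\}$, set $F_z=(f_q(\cdot,z))_{q\le m}$, padded with zeros if necessary. Then $\mu(F_zF_z^\top)\preceq I$. Proposition 1 gives

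$$
\Lambda:=\sum_{q\le m}\lambda_q\le\frac1{J^2}\,E\Big|\sum_{z=0}^1\sum_{j=1}^J\mathbf 1\{Z_j=z\}F_z(Y_j)\Big|^2\le\frac{CM_t}J.
$$

Let $(\zeta_q)$ be independent standard normal variables. The vector with coordinates $\Gamma_k=\sum_q\sqrt{\lambda_q}\,\zeta_q\langle h_k,f_q\rangle$ has the covariance of $(\nu h_k)_k$.

By Cauchy–Schwarz, the terms with $q\le m$ contribute at most $R\sqrt\Lambda$ to $E|\Gamma|_\infty$. For each $k$, the sum of the other terms has variance at most $R^2\Lambda/m$. These terms therefore contribute at most $R\sqrt{2\Lambda\log(2\mathcal K)/m}$. Hence $E|\Gamma|_\infty\le CR\sqrt\Lambda$, and (5) concludes.

Under mutual independence, the same proof gives $J+m$ in place of $M_t$, with an absolute constant. ∎

### A.4 Proof of Proposition 3

Set $N=np$, $r=M_t/(NJ)$ and $\beta=\alpha/(1+\alpha)<1/2$. Condition on the split and on the training accidents. The scores are then fixed. Call them $s_k$, and their excess risks $\mathcal E_k$. Define

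$$
h_k(o)=\int\big(\ell(s_k)-\ell(Q_0)\big)(o,o')\,dP(o'),
$$

$$
\Delta_k(y,y')=\tfrac12\big|\operatorname{sgn}(Q_0(y)-Q_0(y'))-\operatorname{sgn}(s_k(y)-s_k(y'))\big|.
$$

Let $e_k(y)=E[\Delta_k(y,Y)\,|Q_0(y)-Q_0(Y)|]$. By (1), $\mu e_k=\mathcal E_k$. Hölder's inequality and A3 give

$$
|h_k(y,z)|\le E\,\Delta_k(y,Y)\le c_2^{1-\beta}e_k(y)^\beta.
$$

Thus $|h_k|\le1$ and, by Jensen's inequality, $\|h_k\|\le C\mathcal E_k^\beta$. We use the convention $0^0=1$.

Let $\widehat H_k$ be the validation $U$-statistic of $\ell(s_k)-\ell(Q_0)$. Its Hoeffding decomposition over accidents is

$$
\widehat H_k=\mathcal E_k+2(\bar\nu-P)h_k+U_k,
$$

where the $U_k$ satisfy (6).

Put

$$
\gamma=\frac{\delta}{2+\delta},\qquad u=\Big(\frac r{\gamma^2}\Big)^{(1+\alpha)/2}+\frac m{\gamma N}.
$$

The functions $\widetilde h_k=h_k\sqrt{u/(u+\mathcal E_k)}$ are bounded by 1 and have norm at most $Cu^\beta$. Let $S=\max_k|(\bar\nu-P)\widetilde h_k|$. By Lemma 2 and the choice of $u$,

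$$
ES^2\le C(u^{2\beta}r+m^2/N^2)\le C\gamma^2u^2.
$$

Since $2S\sqrt{(u+\mathcal E_k)/u}\le\gamma(u+\mathcal E_k)+S^2/(\gamma u)$, we obtain for all $k$

$$
|\widehat H_k-\mathcal E_k|\le\gamma\mathcal E_k+W,\qquad W=\gamma u+\frac{S^2}{\gamma u}+\max_l|U_l|,\qquad EW\le C\gamma u.
$$

Now average over $B_n$. The index $\widehat k_n$ minimizes $E_{B_n}\widehat H_k$, so

$$
(1-\gamma)\,\widetilde{\mathcal E}_n(\widehat k_n)\le(1+\gamma)\min_k\widetilde{\mathcal E}_n(k)+2E_{B_n}W.
$$

Take expectations, noting that $(1+\gamma)/(1-\gamma)=1+\delta$ and $\gamma u=\gamma^{-\alpha}r^{(1+\alpha)/2}+m/N$. The proof under mutual independence is the same. ∎

### A.5 Proof of Proposition 4

**Step 1: a left-regular graph.** Take an extremal graph with $J$ left vertices, $m$ right vertices and $e=\mathrm{ex}_t(J,m)\ge J$ edges. Set $d=1\vee\lfloor e/(2J)\rfloor$, so that $e/(4J)\le d\le m$.

Split each left vertex into vertices of degree $d$ with disjoint neighbourhoods, discarding fewer than $d$ of its edges. This produces at least $(e-J(d-1))/d\ge J$ left vertices, of which we keep $J$.

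A cycle of the new graph maps to a closed trail of the same length in the old one. So the new graph has no cycle of length at most $2t$. Let $\mathcal N(l)\subset\{1,\dots,m\}$ be the neighbourhood of its left vertex $l$.

**Step 2: a reference law.** Draw independently a uniform vector $w\in\{\pm1\}^m$, uniform signs $\sigma_1,\dots,\sigma_J$, and uniform left vertices $l_1,\dots,l_J$. Call actor $j$ *alone* if no other actor has drawn $l_j$.

Define $X_j\in\{0,\pm1\}^m$, with support $\mathcal N(l_j)$, as follows. If $j$ is alone, set $X_{j,q}=\sigma_jw_q$ for $q\in\mathcal N(l_j)$. Otherwise, fill the support with fresh independent uniform signs.

Condition on $(l_1,\dots,l_J)$ and take at most $t$ actors. Those who are alone occupy distinct left vertices. The edges at these vertices form a forest, since a cycle among them would have length at most $2t$. On a forest, the homomorphism that sends vertex signs to their products along edges is onto. The products are therefore independent and uniform.

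Thus the chosen $X_j$ are conditionally independent, and the conditional law of each depends only on its own $l_j$. As the $l_j$ are independent, the $X_j$ are $t$-wise independent.

The event that $j$ is alone has probability $p_0=(1-1/J)^{J-1}\ge1/3$, and is independent of $(l_j,X_j)$. Given $X_j$ and $(l_1,\dots,l_J)$, the mean of $\sigma_jw$ is $X_j$ if $j$ is alone, and $0$ otherwise. Hence

$$
E_{\rm ref}(\sigma_jw\mid X_j)=p_0X_j.\tag{9}
$$

**Step 3: the laws $\mathbb P_\theta$.** Let $\varepsilon=1/(64\sqrt n)$. For $\theta\in\{\pm1\}^m$, multiply the reference law by $1+\varepsilon\langle\theta,w\rangle$. Since $n\ge m^2$, this is a density bounded below by $1/2$.

The map $(w,\sigma)\mapsto(-w,-\sigma)$ preserves the reference law and all the $X_j$, and changes the sign of $\langle\theta,w\rangle$. So the joint law of the $X_j$ is unaffected by $\theta$. The same symmetry gives $E_{\rm ref}(\sigma_j\mid X_j)=0$. By (9),

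$$
E_\theta(\sigma_j\mid X_j)=p_0\varepsilon\langle\theta,X_j\rangle.
$$

Set $\kappa=p_0\varepsilon/4$, $\eta=\kappa\sqrt d$, $h=\eta/16\le1$ and $L=\lceil h^{-\alpha}\rceil$. Independently of everything else, let $V_1,\dots,V_J$ be i.i.d. copies of

$$
V=\frac14+\frac I{4L}+\frac{hU}4,
$$

where $I$ and $U$ are independent and uniform on $\{0,\dots,L-1\}$ and $[0,1]$. Note that $V\in[1/4,3/4]$.

Put $Y_j=(X_j,V_j)$. Given all of the above, draw the $Z_j$ independently, with means $V_j+\sigma_j/4$. The actors are exchangeable, A2($t$) holds, and the regression function is

$$
Q_\theta(x,v)=v+\kappa\langle\theta,x\rangle.
$$

**Step 4: the margin condition.** The law of $V$ is a mixture of $L$ uniform laws on segments of length $h/4$. An interval of radius $\rho$ meets at most $4L(2\rho+h/4)+1$ of the segments, and receives mass at most $L^{-1}(1\wedge8\rho/h)$ from each. For every real $x$, therefore,

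$$
\Pr(|V-x|\le\rho)\le(1\wedge8\rho)+2h^\alpha(1\wedge8\rho/h).
$$

For $\alpha>0$, integrating against $\alpha\rho^{-\alpha-1}d\rho$ gives

$$
E|V-x|^{-\alpha}\le\frac{3\cdot8^\alpha}{1-\alpha}\le\frac{24}{1-\alpha}.
$$

The law of $Q_\theta(Y)$ is a mixture of translates of the law of $V$, so A3 holds. For an independent copy $V'$ of $V$, we also have

$$
\Pr(|V-V'|\le h)\ge1/L\ge h^\alpha/2.\tag{10}
$$

**Step 5: the risk.** We use a version of Assouad's argument [3]. The conditional law of an accident given $w$ does not depend on $\theta$. If $\theta$ and $\theta'$ differ in one coordinate, the $\chi^2$ divergence between the two laws of $w$ is at most $8\varepsilon^2$. By Pinsker's inequality, the two laws of the sample are within total variation $2\varepsilon\sqrt n=1/32$.

Give $\theta$ the uniform prior, and let $\bar\theta$ be its posterior mean. Then $E|\bar\theta_q|$ is the total variation distance between the laws of the sample given $\theta_q=1$ and given $\theta_q=-1$. Hence $E\bar\theta_q^2\le E|\bar\theta_q|\le1/32$.

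Let $Y=(X,V)$ and $Y'=(X',V')$ be fresh independent covariates. The vector $X$ has $d$ nonzero coordinates, with independent uniform signs. By Jensen's and Khintchine's inequalities [12],

$$
\kappa\,E|\langle\theta,X-X'\rangle|\ge\kappa\,E|\langle\theta,X\rangle|\ge\eta/2.
$$

The coordinates of $X$ are centred and uncorrelated, so

$$
\kappa\,E|\langle\bar\theta,X-X'\rangle|\le\kappa\Big(2\sum_qE\bar\theta_q^2\,EX_q^2\Big)^{1/2}\le\eta/4.
$$

Set $D_\theta=V-V'+\kappa\langle\theta,X-X'\rangle$, which is affine in $\theta$. By (1), the Bayes excess risk of any estimator is at least

$$
\tfrac12\,E\big(|D_\theta|-|D_{\bar\theta}|\big).
$$

Given $(V,V')$, the expectation of this difference is nonnegative, by Jensen's inequality. When $|V-V'|\le h$, it is at least $\eta/2-\eta/4-2h=2h$. By (10), the Bayes excess risk is at least $h^{1+\alpha}/2$. Finally,

$$
h=\frac{p_0}{4096}\sqrt{\frac dn}\ge c\,\sqrt{\frac{\mathrm{ex}_t(J,m)}{nJ}}.\qquad∎
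$$
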